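# On the Cerami condition around a dual set

Claude

*Autonomous unpublished manuscript*

**Abstract** In the limiting case of Ghoussoub's min–max principle, the Palais–Smale condition is needed only around a dual set $F$. We determine the closed sets $S\supseteq F$ around which the Cerami condition is enough, assuming that the Banach space is infinite dimensional and that $S$ lies at positive distance from the boundary of the min–max family. They are exactly the sets with a geometric property that we call thickness. Thickness yields a critical point on $F$ for sums of a locally Lipschitz continuous function and a convex, proper, lower semicontinuous one. Without it there is always a locally Lipschitz continuous counterexample, of class $C^\infty$ in a Hilbert space. For families of bounded dimension, thickness amounts to a condition on balls with radius proportional to $1+\|x\|$. For general families it is strictly weaker than that condition. An application to the saddle point geometry is given.

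**Keywords** Critical points for nonsmooth functions · Cerami condition · Dual sets · Location of almost critical points · Covering dimension

**Mathematics Subject Classification (2020)** 58E05 · 49J35 · 49J52

## 1 Introduction

The mountain pass theorem of Ambrosetti and Rabinowitz [1] provides a critical point of a function $f$ on a Banach space $X$ under the Palais–Smale condition (briefly, (PS)). This compactness assumption has been weakened in two different ways:

(a) it is imposed only on sequences that approach a prescribed closed set;

(b) it is imposed only on sequences such that $(1+\|x_n\|)f'(x_n)\to0$.

Direction (a) goes back to Ghoussoub and Preiss [10] and Ghoussoub [9]. If a closed set $F$ meets every member of the min–max family and $\inf_F f$ equals the min–max level $c$, then (PS) around $F$ gives a critical point on $F$. Livrea and Marano [11] carried this principle over to the nonsmooth setting of Motreanu and Panagiotopoulos [14], which contains those of Chang [4] and Szulkin [18], under a continuity assumption on the convex term. Direction (b) is due to Cerami [3]; see also Bartolo et al. [2].

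The two directions are not easily combined. Ekeland [8, Chapter IV] located Cerami sequences with respect to the geodesic distance associated with the weight $1+\|x\|$. Stuart [17] obtained estimates of the form $d(x_n,F)=o(1+\|x_n\|)$, and Rabier [16] compared the two criteria. Stuart also showed that a set containing an optimal sequence of paths need not be approached in norm by any Cerami sequence. Ghoussoub's principle for locally Lipschitz continuous functions under weighted compactness conditions is studied in [12].

Livrea and Molica Bisci [13] introduced the condition $(\mathrm C)_{S,c}$, which requires compactness only of the Cerami sequences whose *norm* distance from $S$ tends to zero. According to [13, Theorem 3.2], $(\mathrm C)_{F,c}$ suffices for every dual set $F$ with $\inf_Ff=c$. As Stuart's result might suggest, this is not so; see Example 3.1. It does suffice when $F$ is bounded. We are thus led to ask: *around which sets is the Cerami condition enough?* We know of no earlier treatment of this question. The results just mentioned give sufficient conditions and individual counterexamples.

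Our aim is to give a necessary and sufficient condition when $X$ is infinite dimensional and $S\supseteq F$ has positive distance from the boundary of the family. Section 2 contains the notion of thick set and a deformation lemma. In Sect. 3 we prove that thickness is sufficient, in any Banach space. Section 4 contains the main construction, which produces a counterexample from an arbitrary set that is not thick. The resulting characterization is Theorem 4.2.

In Sect. 5 we compare thickness with the ball condition suggested by the estimates of Ekeland and Stuart. The two agree for families of bounded dimension (Theorem 5.1), but not in general (Theorem 5.2). Thus linking in high dimension can force Cerami sequences to approach a set even though those estimates would let them stay in its holes. Finally, Sect. 6 treats the saddle point geometry.

## 2 Some preliminaries

Throughout, $(X,\|\cdot\|)$ is a real Banach space and $B(x,\rho)$ is the open ball with centre $x$ and radius $\rho$. We put
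$$w(x):=1+\|x\|,\qquad N_\delta(S):=\{x\in X: d(x,S)<\delta\},$$
and we agree that the distance from the empty set is $+\infty$. The functions we consider satisfy

$(\mathrm H_f)$ $f=\Phi+\psi$, with $\Phi:X\to\mathbb R$ locally Lipschitz continuous and $\psi:X\to\mathbb R\cup\{+\infty\}$ convex, proper, and lower semicontinuous.

Clarke's generalized directional derivative $\Phi^0(x;z)$ is sublinear in $z$ and upper semicontinuous in $(x,z)$ [5, Proposition 2.1.1]. When $\psi(x)<+\infty$, let $m_f(x)\in[0,+\infty]$ be the infimum of the numbers $\epsilon\ge0$ such that
$$\Phi^0(x;z-x)+\psi(z)-\psi(x)\ge-\epsilon\|z-x\|\qquad\forall z\in X.\tag{1}$$
For the locally Lipschitz continuous functions constructed below we take $\psi\equiv0$, so that $m_f=\|f'\|$ in the $C^1$ case. Set
$$K_c(f):=\{x\in X:f(x)=c,\ m_f(x)=0\}.$$
A *Cerami sequence at the level $c$* is a sequence with $f(x_n)\to c$ and $w(x_n)m_f(x_n)\to0$. The condition introduced in [13] reads as follows.

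$(\mathrm C)_{S,c}$ Each Cerami sequence at the level $c$ with $d(x_n,S)\to0$ has a convergent subsequence.

Let $B\subseteq X$ be closed. A class $\mathcal F$ of compact sets is *homotopy-stable with extended boundary $B$* if $\eta(\{1\}\times A)\in\mathcal F$ whenever $A\in\mathcal F$ and $\eta\in C^0([0,1]\times X,X)$ satisfies $\eta(t,x)=x$ on $(\{0\}\times X)\cup([0,1]\times B)$. Our standing assumption is

$(\mathrm a_1)$ *$\mathcal F$ is a nonempty homotopy-stable family with extended boundary $B$, the sets $F\subseteq S$ are closed, $F$ meets every $A\in\mathcal F$, and $d(B,S)>0$.*

The last requirement holds, for instance, if $B$ is compact and disjoint from $S$. We write
$$c(f):=\inf_{A\in\mathcal F}\sup_{x\in A}f(x).$$

By Dugundji's theorem [7], a continuous map from a closed subset of a metric space into a convex subset of $X$ extends continuously to the whole space, with values in the same convex set.

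**Proposition 2.1** *If $A\in\mathcal F$ and $g\in C^0(A,X)$ is the identity on $A\cap B$, then $g(A)\in\mathcal F$.*

*Proof* Extend $g$ by the identity to $A\cup B$, and then continuously to $X$. Take $\eta(t,x)=(1-t)x+tg(x)$. □

An *$\epsilon$-deformation* of $A\in\mathcal F$ is a map $\eta\in C^0([0,1]\times A,X)$ such that $\eta(t,x)=x$ whenever $t=0$ or $x\in B$, and
$$\|\eta(t,x)-\eta(s,x)\|\le\epsilon\,w(x)|t-s|\qquad\forall s,t\in[0,1],\ x\in A.$$
The curves $\eta(\cdot,x)$ are its *trajectories*.

**Definition 2.1** Under $(\mathrm a_1)$, the set $S$ is *thick* (with respect to $\mathcal F$ and $F$) if for every $\delta>0$ and every open $V\supseteq F$ there exists $\epsilon>0$ with the following property: each $\epsilon$-deformation of each $A\in\mathcal F$ has a trajectory that lies in $N_\delta(S)$ and ends in $V$.

No function appears in this definition. A simpler equivalent form, valid for families of bounded dimension, is given in Theorem 5.1.

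The next deformation lemma uses the device of working on the epigraph, familiar from Degiovanni and Marzocchi [6].

**Theorem 2.1** *Let $(\mathrm H_f)$ hold, let $c\in\mathbb R$ and $\sigma>0$, and let $O$ be an open set with $d(O,B)>0$. Suppose that*
$$w(x)m_f(x)>\sigma\quad\text{whenever }x\in\overline O,\ |f(x)-c|\le\sigma.\tag{2}$$
*Let $A$ be compact and let $\varphi\in C^0(A,\mathbb R)$ satisfy $f\le\varphi\le c+\sigma$ on $A$. Then there exists $\alpha\in C^0([0,1]\times A,X)$ such that, for all $x\in A$ and $s,t,t'\in[0,1]$:*

$(\mathrm i_1)$ *$\alpha(t,x)=x$ if $t=0$ or $x\in B$;*

$(\mathrm i_2)$ $\|\alpha(t,x)-\alpha(s,x)\|\le3w(\alpha(t',x))|t-s|$;

$(\mathrm i_3)$ $f(\alpha(t,x))\le\max\big\{c-\sigma,\ \varphi(x)-\sigma\operatorname{meas}\{s\in[0,t]:\alpha(s,x)\in O\}\big\}$.

*Proof* Let $E\subseteq X\times\mathbb R$ be the epigraph of $\psi$. Put $G(x,s):=\Phi(x)+s$ and consider the closed set
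$$Z:=\{(x,s)\in E:x\in\overline O,\ |G(x,s)-c|\le\sigma\}.$$
For each $(x,s)\in Z$ there are $(\xi,\tau)\in E$ and $\mu>0$ such that
$$\mu\|\xi-x\|<w(x),\qquad\mu\big(\Phi^0(x;\xi-x)+\tau-s\big)<-\sigma.\tag{3}$$
Indeed, if $s>\psi(x)$, take $(\xi,\tau)=(x,\psi(x))$ and $\mu$ large. If $s=\psi(x)$, then (2) gives a point $\xi\ne x$ at which (1) fails with $\epsilon=\sigma/w(x)$. In this case take $\tau=\psi(\xi)$ and $\mu$ slightly smaller than $w(x)/\|\xi-x\|$.

With $\xi,\tau,\mu$ fixed, (3) persists on an open neighbourhood of $(x,s)$ in $X\times\mathbb R$. We choose this neighbourhood inside $\{G>c-2\sigma\}$ and disjoint from $B\times\mathbb R$. Take a locally finite, locally Lipschitz continuous partition of unity subordinate to these neighbourhoods and to the complement of $Z$. Discard the functions assigned to the complement of $Z$, call the others $\rho_i$, and define
$$W(z):=\sum_i\rho_i(z)\mu_i\big((\xi_i,\tau_i)-z\big).$$
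The field $W$ is locally Lipschitz continuous and vanishes on $B\times\mathbb R$ and on $\{G\le c-2\sigma\}$. Its first component at $(x,s)$ has norm at most $w(x)$. By sublinearity, $G^0(z;W(z))\le0$ everywhere, and $G^0(z;W(z))\le-\sigma$ on $Z$.

Let $z(t)=(x(t),s(t))$ solve $z'=W(z)$ on a maximal interval $[0,T)$. Then $G(z(t))$ is nonincreasing and bounded below. If $T$ were finite, $x(t)$ would converge as $t\to T$, because $\|x'\|\le w(x)$. So would $s(t)=G(z(t))-\Phi(x(t))$, against maximality. Hence $T=+\infty$.

On $[0,1]$ the equation reads $z'=\sum_ib_i(t)((\xi_i,\tau_i)-z)$, with finitely many continuous $b_i\ge0$. By variation of constants, $z(t)$ is a convex combination of $z(0)$ and the points $(\xi_i,\tau_i)$. Thus $z(0)\in E$ implies $z(t)\in E$, and so $f(x(t))\le G(z(t))$.

Let $\alpha(t,x)$ be the first component of the solution starting at $(x,\varphi(x)-\Phi(x))\in E$. It is continuous and satisfies $(\mathrm i_1)$. The function $t\mapsto\log w(\alpha(t,x))$ is $1$-Lipschitz, which gives $(\mathrm i_2)$. Finally, suppose $G(z(t))>c-\sigma$. Then the solution belongs to $Z$ at every earlier time at which its first component lies in $O$. Integrating the derivative of $G\circ z$ yields $(\mathrm i_3)$. □

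## 3 Existence of critical points

We first show that some assumption on $S$ is needed.

*Example 3.1* On $X=\mathbb R^2$ let
$$f(s,t):=a(s)(1+2t-t^2),\qquad a(s):=\sqrt{1+s^2}-s.$$
Let $\mathcal F$ consist of the ranges of the paths joining the two points of $B:=\{(0,-3),(0,3)\}$, and let $F=S:=\mathbb R\times\{0\}$. Then $f(s,\pm3)<0$ and $\inf_Ff=0$. On the polygonal path through $(0,-3),(n,-3),(n,3),(0,3)$ the maximum of $f$ is $2a(n)$. Hence $c(f)=0$.

If $t_n\to0$ and $f(s_n,t_n)\to0$, then $s_n\to+\infty$, and therefore
$$w(s_n,t_n)\,\partial_tf(s_n,t_n)=2w(s_n,t_n)a(s_n)(1-t_n)\to1.$$
So no Cerami sequence at the level $0$ approaches $F$, and $(\mathrm C)_{F,0}$ holds. Yet $f$ has no critical point at all: $\partial_tf$ vanishes only for $t=1$, where $\partial_sf=2a'(s)<0$.

*Remark 3.1* The example contradicts Theorems 3.1–3.3 of [13] as stated. In the proof of the first of them, the negation of formula (22) supplies the constant $5\epsilon M/(1+M)$, while the deformation lemma applied next requires $5\epsilon M$. The example has no bearing on statements that assume the Cerami condition on the whole space.

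**Theorem 3.1** *Let $(\mathrm a_1)$ and $(\mathrm H_f)$ hold, and let $\inf_Ff=c(f)=:c\in\mathbb R$. If $S$ is thick, then there exists a Cerami sequence $\{x_n\}$ at the level $c$ such that*
$$d(x_n,S)\to0,\qquad d(x_n,F)/w(x_n)\to0.$$

*Proof* Suppose not. Then, for some positive $\sigma<\min\{1,d(B,S)\}$, condition (2) holds with
$$O:=\{x\in X:d(x,S)<\sigma,\ d(x,F)<\sigma w(x)\}.$$
Define
$$\varrho(x):=\min\Big\{1,\frac{d(x,X\setminus O)}{3w(x)}\Big\},\qquad V:=\Big\{x\in N_{\sigma/2}(F):f(x)>c-\frac\sigma4\varrho(x)\Big\}.$$
The function $\varrho$ is continuous, and it is positive on $F$. Since $f$ is lower semicontinuous, $V$ is an open set containing $F$. Let $\epsilon$ correspond to $\delta=\sigma$ and $V$ in Definition 2.1. Fix $\tau>0$ with $6\tau\le\epsilon$ and $12\tau\le\sigma$.

Choose $A\in\mathcal F$ with $f\le c+\sigma\tau$ on $A$, and apply Theorem 2.1 with $\varphi\equiv c+\sigma\tau$. By Proposition 2.1, $A':=\alpha(1,A)\in\mathcal F$. If $y=\alpha(1,x)$, then $(\mathrm i_2)$ shows that $\alpha(s,x)\in O$ for $1-\varrho(y)<s\le1$. Hence, by $(\mathrm i_3)$,
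$$f(y)\le\varphi_1(y):=c+\sigma\tau-\sigma\varrho(y)\qquad\forall y\in A'.$$

Apply Theorem 2.1 again, to $A'$ and $\varphi_1$, and call the resulting map $\alpha_1$. Then $\eta(t,y):=\alpha_1(2\tau t,y)$ is an $\epsilon$-deformation of $A'$. By thickness, some trajectory $\eta(\cdot,y)$ lies in $N_\sigma(S)$ and ends at a point $z\in V$. From $(\mathrm i_2)$ we get
$$d(\eta(t,y),F)<\frac\sigma2+6\tau w(\eta(t,y))\le\sigma w(\eta(t,y)).$$
So the whole trajectory lies in $O$, and $(\mathrm i_3)$ gives
$$f(z)\le\max\{c-\sigma,\ c-\sigma(\varrho(y)+\tau)\}.$$
Moreover, $\|z-y\|\le6\tau\min\{w(y),w(z)\}$. Hence $w(y)\le2w(z)$ and $\varrho(z)\le2(\varrho(y)+2\tau)\le4(\varrho(y)+\tau)$. It follows that $f(z)\le c-\sigma\varrho(z)/4$, which contradicts $z\in V$. □

**Theorem 3.2** *If, in addition to the assumptions of Theorem 3.1, $f$ satisfies $(\mathrm C)_{S,c}$, then $K_c(f)\cap F\neq\emptyset$.*

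*Proof* We may assume that the sequence given by Theorem 3.1 converges. Its limit $x$ lies in $F$. Also $\psi(x_n)\to c-\Phi(x)$, so $f(x)\le c$. Passing to the upper limit in (1) gives
$$\Phi^0(x;z-x)+\psi(z)-(c-\Phi(x))\ge0\qquad\forall z\in X.$$
The choice $z=x$ shows that $f(x)=c$. The same inequality then says that $m_f(x)=0$. □

## 4 Necessity of thickness

**Theorem 4.1** *Let $X$ be infinite dimensional and let $(\mathrm a_1)$ hold. If $S$ is not thick, then there exist $\delta>0$ and a locally Lipschitz continuous $f:X\to\mathbb R$ such that:*

$(\mathrm i_4)$ *$f=-1$ on $B$, $f>0$ on $F$, and $\inf_Ff=c(f)=0$;*

$(\mathrm i_5)$ *$w(x)m_f(x)\ge1/15$ whenever $x\in N_{\delta/4}(S)$ and $|f(x)|<1/2$.*

*In particular, $(\mathrm C)_{S,0}$ holds and $K_0(f)\cap S=\emptyset$. If $X$ is a Hilbert space, $f$ can be chosen of class $C^\infty$.*

Near $S$, the function will equal $1$ outside a sequence of narrow valleys. The floor of each valley is an embedded polyhedron, whose vertices either lie away from $S$ or have height close to $-1$. Elsewhere on the floor, some edge provides a direction of descent.

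Since $S$ is not thick, there are $\delta>0$ and an open $V\supseteq F$ with the following property. For every $\epsilon>0$, some $A\in\mathcal F$ has an $\epsilon$-deformation $\eta$ such that
$$\eta(1,x)\in V\ \Longrightarrow\ d(\eta(t,x),S)\ge\delta\ \text{ for some }t\in[0,1].\tag{4}$$
This property survives if $\delta$ and $V$ are made smaller. We may therefore assume that $\delta<\min\{1,d(B,S)\}$ and $V\subseteq N_{\delta/2}(S)$. The function
$$r(y):=\frac1{32}\min\{\delta,\ d(y,F)+d(y,X\setminus V)\}$$
is positive and $1$-Lipschitz. Below, $e_1,\dots,e_N$ is the standard basis of $\mathbb R^N$, and $\operatorname{supp}\lambda:=\{i:\lambda_i\ne0\}$.

**Lemma 4.1** *Let $0<\epsilon\le1/8$ and let $L$ be a finite dimensional subspace of $X$. Then there exist*

- *a union $P$ of closed faces of the simplex $\operatorname{conv}\{e_1,\dots,e_N\}$, for some $N$,*
- *a linear form $\ell$ on $\mathbb R^N$ with $-1\le\ell\le2\epsilon$ on $P$,*
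- *a $C^\infty$ map $\Theta$ from $\mathbb R^N$ into a finite dimensional subspace of $X$,*
- *a bounded linear map $\pi:X\to\mathbb R^N$ with $\pi\circ\Theta=\mathrm{id}$,*

*such that, with $C:=\Theta(P)$:*

$(\mathrm j_1)$ *some $A^*\in\mathcal F$ satisfies $A^*\cap N_{\delta/2}(S)\subseteq C$;*

$(\mathrm j_2)$ *$C\cap L=\emptyset$, and $r(y)\le5d(y,L)+2\epsilon w(y)$ for all $y\in C$;*

$(\mathrm j_3)$ *if $\lambda\in P$ and $\ell(\lambda)\le0$, then $\Theta(\lambda)\notin F$;*

$(\mathrm j_4)$ *if $\lambda\in P$, $\ell(\lambda)>-1$, and $d(\Theta(\lambda),S)\le\delta/2$, then there are $i,j\in\operatorname{supp}\lambda$ such that $\zeta:=e_i-e_j$ satisfies*
$$\ell(\zeta)<0,\qquad\|\Theta'(\lambda)\zeta\|\le14\,w(\Theta(\lambda))\,|\ell(\zeta)|.$$

*Proof* Take $A$ and $\eta$ as in (4), and write $h:=\eta(1,\cdot)$. Choose $q\in\mathbb N$ with $\epsilon w/q\le\delta/8$ on $A$, and put
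$$\beta:=\min\Big\{\frac\epsilon q,\ \min_{x\in A}r(h(x))\Big\}.$$
By uniform continuity, $A$ is covered by relatively open sets $U_1,\dots,U_N$, with points $x_i\in U_i$, such that
$$\|\eta(t,x)-\eta(t,x_i)\|\le\beta/2\qquad\forall x\in U_i,\ t\in[0,1].$$
Let $P$ be the nerve of this cover, that is, the set of points $\lambda$ of the simplex with $\bigcap_{i\in\operatorname{supp}\lambda}U_i\ne\emptyset$. For $\lambda\in P$ we have
$$\|\eta(t,x_i)-\eta(t,x_j)\|\le\beta\qquad\forall i,j\in\operatorname{supp}\lambda,\ t\in[0,1].\tag{5}$$

Set $a_i:=h(x_i)$. If $a_i\in V$, then (4) and the choice of $q$ give $t_i\in\{0,1/q,\dots,1\}$ with $d(\eta(t_i,x_i),S)\ge7\delta/8$. In this case put $u_i:=\epsilon(1+t_i)$. If $a_i\notin V$, put $t_i:=1$ and $u_i:=-1$. Define
$$p_i:=\eta(t_i,x_i),\qquad\ell(\lambda):=\sum_iu_i\lambda_i.$$

Since $X$ is infinite dimensional, we can choose unit vectors $v_1,\dots,v_N,v_0$, in this order, each at distance $1$ from the span of $L$, of all the points $a_i,p_i$, and of the vectors already chosen. The Hahn–Banach theorem gives a bounded linear $\pi:X\to\mathbb R^N$ that vanishes at $v_0$ and at all $a_i,p_i$, and satisfies $\pi(\beta v_i)=e_i$ for $1\le i\le N$.

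Fix $\chi\in C^\infty(\mathbb R)$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,+\infty)$, and $0\le\chi'\le2$. Put
$$b(\lambda):=\sum_i\lambda_i\big(r(a_i)v_0+\beta v_i\big),$$
$$\Theta(\lambda):=\sum_i\lambda_ia_i+\chi\Big(\frac{\ell(\lambda)}\epsilon\Big)\sum_i\lambda_i(p_i-a_i)+b(\lambda).$$
Then $\pi\circ\Theta=\mathrm{id}$.

Let $\lambda\in P$ and $M:=\max\{w(x_i):i\in\operatorname{supp}\lambda\}$. For $j\in\operatorname{supp}\lambda$, both $\|p_j-a_j\|$ and $\|a_j-x_j\|$ are at most $\epsilon M$. From (5) and $\beta\le r(a_j)$ we obtain
$$\|b(\lambda)\|\le3r(a_j),\qquad\|\Theta(\lambda)-a_j\|\le4r(a_j)+\epsilon M.\tag{6}$$
Taking $j$ with $w(x_j)=M$ gives $M\le w(\Theta(\lambda))+1/8+2\epsilon M$. Since $M\ge1$, this implies
$$M\le2w(\Theta(\lambda)).\tag{7}$$

To prove $(\mathrm j_1)$, take a partition of unity subordinate to $\{U_i\}$ and regard it as a continuous map $x\mapsto\lambda(x)$ from $A$ to $P$. Suppose $d(h(x),S)\ge3\delta/4$. Then $a_i\notin V$, and hence $p_i=a_i$, for every $i\in\operatorname{supp}\lambda(x)$. Consequently $\|\Theta(\lambda(x))-h(x)\|\le\delta/8$.

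Choose a continuous $\theta:A\to[0,1]$ equal to $0$ where $d(h(x),S)\le3\delta/4$ and to $1$ where $d(h(x),S)\ge\delta$. The map
$$x\mapsto(1-\theta(x))\Theta(\lambda(x))+\theta(x)h(x)$$
is the identity on $A\cap B$, so its range $A^*$ belongs to $\mathcal F$. Points with $\theta(x)=0$ are sent into $C$. The others are sent to points at distance at least $5\delta/8$ from $S$.

For $(\mathrm j_2)$, let $j\in\operatorname{supp}\lambda$ minimize $r(a_j)$. The choice of $v_0$ gives
$$d(\Theta(\lambda),L)\ge\sum_i\lambda_ir(a_i)\ge r(a_j)>0.$$
On the other hand, (6) and (7) give $r(\Theta(\lambda))\le5r(a_j)+2\epsilon w(\Theta(\lambda))$.

For $(\mathrm j_3)$, suppose $\ell(\lambda)\le0$. Then $a_j\notin V$ for some $j\in\operatorname{supp}\lambda$, and the term containing $\chi$ vanishes. Hence $\|\Theta(\lambda)-a_j\|\le4r(a_j)<d(a_j,F)$.

Finally, let $\lambda$ be as in $(\mathrm j_4)$. Suppose that the numbers $u_i$, $i\in\operatorname{supp}\lambda$, are all equal. Then they are at least $\epsilon$, the corresponding $t_i$ coincide, and $\chi(\ell(\lambda)/\epsilon)=1$. By (5) and (6), $\|\Theta(\lambda)-p_j\|\le4r(a_j)\le\delta/8$ for $j\in\operatorname{supp}\lambda$. This gives $d(\Theta(\lambda),S)\ge3\delta/4$, contrary to the assumption.

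So there are $i,j\in\operatorname{supp}\lambda$ with $\Delta:=u_j-u_i>0$. By the definition of the $u_i$,
$$\Delta\ge\max\{\beta,\ \epsilon|t_i-t_j|\}.$$
With $\zeta:=e_i-e_j$, it follows that
$$\|a_i-a_j\|\le\Delta,\qquad\|p_i-p_j\|\le\beta+\epsilon M|t_i-t_j|\le(1+M)\Delta,\qquad\|b(\zeta)\|\le3\Delta.$$
Evaluating $\chi$ and $\chi'$ at $\ell(\lambda)/\epsilon$, we have
$$\Theta'(\lambda)\zeta=(1-\chi)(a_i-a_j)+\chi\,(p_i-p_j)+b(\zeta)-\frac{\chi'\Delta}\epsilon\sum_k\lambda_k(p_k-a_k).$$
Its norm is at most $(4+3M)\Delta\le7M\Delta$, and (7) completes the proof. □

**Lemma 4.2** *In the setting of Lemma 4.1, for every $\rho>0$ there exists a locally Lipschitz continuous $g:X\to\mathbb R$, of class $C^\infty$ if $X$ is a Hilbert space, such that:*

$(\mathrm j_5)$ *$g\le3\epsilon$ on $C$, $g>1$ outside $N_\rho(C)$, and $g>0$ on $F$;*

$(\mathrm j_6)$ *$w(y)m_g(y)\ge1/15$ whenever $y\in N_{\delta/2}(S)$ and $|g(y)|\le1/2$.*

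*Proof* Let $d_P$ be the Euclidean distance from $P$. Let $d_n$ be its convolution with a $C^\infty$ probability density supported in the ball of radius $n^{-2}$ about the origin. Then $d_n\ge0$ and $|d_n-d_P|\le n^{-2}$. Put
$$\Xi(y):=y-\Theta(\pi y),\qquad g_n(y):=\ell(\pi y)+n\,d_n(\pi y)+n\|\Xi(y)\|^2.$$
These functions have the required regularity. We show that $g=g_n$ works for all large $n$.

Clearly $g_n\le2\epsilon+1/n$ on $C$. Moreover,
$$g_n(y)\ge-1-\frac1n+(n-\|\ell\|)\,d_P(\pi y)+n\|\Xi(y)\|^2.$$
Hence, if $g_n(y_n)\le1$ for infinitely many $n$, then along a subsequence
$$\mu_n:=\pi y_n\to\lambda\in P,\qquad\Xi(y_n)\to0,\qquad y_n\to\Theta(\lambda).\tag{8}$$
This proves that $g_n>1$ outside $N_\rho(C)$ for large $n$. If also $y_n\in F$ and $g_n(y_n)\le0$, then $\Theta(\lambda)\in F$ and $\ell(\lambda)\le0$, against $(\mathrm j_3)$. Thus $(\mathrm j_5)$ holds for large $n$.

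Suppose that $(\mathrm j_6)$ fails for infinitely many $g_n$, at points $y_n$. We may assume (8), so that $d(\Theta(\lambda),S)\le\delta/2$.

If $\mu$ is close to $\lambda$, a point of $P$ nearest to $\mu$ is also close to $\lambda$. Its support therefore contains $\operatorname{supp}\lambda$. Moving that point within its face, we find
$$d_P(\mu+t(e_i-e_j))\le d_P(\mu)\qquad\text{for }i,j\in\operatorname{supp}\lambda\text{ and small }|t|,$$
$$d_P(\mu+t(\lambda-\mu))\le(1-t)d_P(\mu)\qquad\text{for }t\in[0,1].$$
So, for almost every $\mu$ near $\lambda$, we have $d_P'(\mu)(e_i-e_j)=0$ and $d_P'(\mu)(\lambda-\mu)\le-d_P(\mu)$. Since $d_P$ is $1$-Lipschitz, convolution gives, for large $n$ and $i,j\in\operatorname{supp}\lambda$,
$$d_n'(\mu_n)(e_i-e_j)=0,\qquad d_n'(\mu_n)(\lambda-\mu_n)\le-d_n(\mu_n)+n^{-2}.\tag{9}$$

For $\zeta\in\mathbb R^N$ and $\kappa\in\{0,1\}$, consider the direction
$$z_n:=\Theta'(\mu_n)\zeta-\kappa\,\Xi(y_n).$$
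From $\pi\circ\Theta=\mathrm{id}$ and $\pi\circ\Xi=0$ we get $\pi z_n=\zeta$ and $\Xi'(y_n)z_n=-\kappa\Xi(y_n)$. The chain rule [5, Theorem 2.3.10] and the convexity of $\|\cdot\|^2$ then yield
$$g_n^0(y_n;z_n)\le\ell(\zeta)+n\,d_n'(\mu_n)\zeta-2\kappa n\|\Xi(y_n)\|^2.\tag{10}$$

If $\ell(\lambda)>-1$, take $\zeta$ from $(\mathrm j_4)$ and $\kappa=0$. By (9) and (10), $g_n^0(y_n;z_n)\le\ell(\zeta)<0$. Since $z_n\to\Theta'(\lambda)\zeta$, we obtain $\liminf w(y_n)m_{g_n}(y_n)\ge1/14$.

If $\ell(\lambda)=-1$, take $\zeta=\lambda-\mu_n$ and $\kappa=1$. Then $z_n\to0$, while for large $n$
$$g_n^0(y_n;z_n)\le-1-g_n(y_n)+\frac1n\le-\frac14.$$
Hence $m_{g_n}(y_n)\to+\infty$. Both cases contradict the choice of $y_n$. □

*Proof of Theorem 4.1* Apply Lemma 4.1 recursively with $\epsilon_n:=1/(8n)$, taking $L_1:=\{0\}$ and $L_n:=\operatorname{span}(C_1\cup\dots\cup C_{n-1})$. This gives compact sets $C_n$ and members $A_n^*$ of $\mathcal F$.

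By $(\mathrm j_2)$, the sets $C_n$ are pairwise disjoint. They also form a locally finite family. Otherwise there would be $n_1<n_2<\cdots$ and points $y_k\in C_{n_k}$ converging to some $y$. Since $y_{k-1}\in L_{n_k}$, property $(\mathrm j_2)$ would give
$$r(y_k)\le5\|y_k-y_{k-1}\|+2\epsilon_{n_k}w(y_k)\to0,$$
whereas $r(y)>0$.

We can therefore choose $\rho_n\in(0,1/n)$ with $4\rho_n<d(C_n,\bigcup_{m\ne n}C_m)$. The closures of the sets $N_{\rho_n}(C_n)$ are pairwise disjoint and form a locally finite family. Let $g^{(n)}$ be given by Lemma 4.2 for $C_n$ and $\rho_n$. Fix a nondecreasing $\omega\in C^\infty(\mathbb R)$ with $\omega(t)=t$ for $t\le1/2$ and $\omega(t)=1$ for $t\ge1$, and set
$$f_0:=1+\sum_n\big(\omega\circ g^{(n)}-1\big).$$
The sum is locally finite and its terms have disjoint supports. Hence $f_0>0$ on $F$ and $f_0\le3\epsilon_n$ on $C_n$. Near any point where $|f_0|<1/2$, the function $f_0$ coincides with one of the $g^{(n)}$.

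Take a Lipschitz continuous $\theta:X\to[0,1]$ equal to $0$ on $N_{\delta/4}(S)$ and to $1$ outside $N_{\delta/2}(S)$. In a Hilbert space take $\theta$ of class $C^\infty$ instead, which is possible because such spaces admit $C^\infty$ partitions of unity [19]. Define
$$f:=(1-\theta)f_0-\theta.$$
Then $f>0$ on $F$, and $f=-1$ outside $N_{\delta/2}(S)$, in particular on $B$. By $(\mathrm j_1)$, $f\le3\epsilon_n$ on $A_n^*$. Thus $0\le\inf_Ff\le c(f)\le0$, which proves $(\mathrm i_4)$. Property $(\mathrm i_5)$ follows from $(\mathrm j_6)$. □

Theorems 3.1, 3.2, and 4.1 together answer the question raised in the Introduction.

**Theorem 4.2** *Let $X$ be infinite dimensional and let $(\mathrm a_1)$ hold. Consider the functions $f$ that satisfy $(\mathrm H_f)$ and*
$$\sup_Bf\le\inf_Ff=c(f)\in\mathbb R.$$
*The following assertions are equivalent.*

1. *The set $S$ is thick.*
2. *Every such $f$ has a Cerami sequence at the level $c(f)$ with $d(x_n,S)\to0$.*
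3. *Every such $f$ satisfying $(\mathrm C)_{S,c(f)}$ has a critical point on $F$ at the level $c(f)$.*

*The equivalence persists if one considers only locally Lipschitz continuous functions or, in a Hilbert space, only $C^\infty$ functions.*

## 5 The role of the dimension

The estimate $d(x_n,F)=o(w(x_n))$ suggests the following ball condition.

$(\mathrm b)$ *For every $\delta>0$ and every open $V\supseteq F$ there exists $\kappa>0$ such that each $A\in\mathcal F$ contains a point $x\in V$ with $B(x,\kappa w(x))\subseteq N_\delta(S)$.*

It holds whenever $F$ is bounded, with $\kappa=\delta/\sup_Fw$. We say that $\mathcal F$ has *bounded dimension* if

$(\mathrm a_2)$ *there exists $k\in\mathbb N$ such that, for all $A\in\mathcal F$ and $\rho>0$, some $A'\in\mathcal F$ satisfies $A'\subseteq N_\rho(A)$ and $\dim(A'\setminus N_\rho(B))\le k$.*

Here $\dim$ denotes the covering dimension.

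*Remark 5.1* Let $Q$ be a compact metric space with $\dim Q\le k$, let $Q_0\subseteq Q$ be closed, and let $\gamma_0\in C^0(Q_0,X)$. Then the family
$$\mathcal F=\{\gamma(Q):\gamma\in C^0(Q,X),\ \gamma|_{Q_0}=\gamma_0\},\qquad B=\gamma_0(Q_0),$$
satisfies $(\mathrm a_2)$. Indeed, given $\gamma$ and $\rho$, take a fine open cover of $Q$ of multiplicity at most $k+1$. A subordinate partition of unity gives a map $\gamma_1$ with $\|\gamma_1-\gamma\|<\rho/2$ whose range lies in finitely many simplices of dimension at most $k$. Let $A'$ be the range of
$$\gamma+\min\{1,\,2d(\gamma(\cdot),B)/\rho\}\,(\gamma_1-\gamma).$$
Its points outside $N_\rho(B)$ belong to $\gamma_1(Q)$.

**Theorem 5.1** *Under $(\mathrm a_1)$, condition $(\mathrm b)$ implies that $S$ is thick. If $(\mathrm a_2)$ also holds, the two properties are equivalent.*

*Proof* Assume $(\mathrm b)$. Given $\delta$ and $V$, take the corresponding $\kappa$ and let $0<\epsilon<\min\{1/2,\kappa/2\}$. If $\eta$ is an $\epsilon$-deformation of $A\in\mathcal F$, then $\eta(1,A)\in\mathcal F$. So this set contains a point $y=\eta(1,x)\in V$ with $B(y,\kappa w(y))\subseteq N_\delta(S)$. Since $w(x)\le2w(y)$, the trajectory of $x$ lies in that ball.

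Now assume $(\mathrm a_2)$, and suppose that $(\mathrm b)$ fails for $\delta$ and $V$. We may take $2\delta<d(B,S)$. Put $Y:=X\setminus N_\delta(S)$ and choose an open $V_1\supseteq F$ with $\overline{V_1}\subseteq V\cap N_\delta(S)$. For any $\kappa>0$, some $A\in\mathcal F$ lies in the open set
$$\{x:d(x,Y)<\kappa w(x)\}\cup(X\setminus\overline{V_1}).$$
By compactness and $(\mathrm a_2)$, we may also assume that $D:=A\cap\overline{V_1}$ has dimension at most $k$.

The open sets $\{x:\|x-p\|<\kappa w(x)\}$, $p\in Y$, cover $D$. By Ostrand's theorem [15], every open cover of a compact metric space of dimension at most $k$ has a finite closed refinement that splits into $k+1$ families of pairwise disjoint sets. We thus obtain closed sets $D_0,\dots,D_k$ covering $D$ and locally constant maps $p_j:D_j\to Y$ with $\|p_j(x)-x\|<\kappa w(x)$.

Since $D\cap B=\emptyset$, Dugundji's theorem gives $v_j\in C^0(A,X)$ such that
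$$\|v_j\|\le\kappa,\qquad v_j=0\ \text{ on }A\cap B,\qquad x+w(x)v_j(x)=p_j(x)\ \text{ on }D_j.$$
Let $\eta(\cdot,x)$ run through the closed polygon with vertices
$$x,\quad x+w(x)v_0(x),\quad\dots,\quad x+w(x)v_k(x),\quad x,$$
traversing each side affinely in time $1/(k+2)$. This is a $2(k+2)\kappa$-deformation of $A$, and each trajectory ending in $V_1$ meets $Y$. As $\kappa$ is arbitrary, $S$ is not thick. □

*Remark 5.2* The proofs of the preceding theorems use only that $w\ge1$ and that $w$ is $1$-Lipschitz. For the weight $w\equiv1$, condition $(\mathrm b)$ always holds, with $\kappa=\delta$. This explains why no geometric restriction appears in the (PS) theory.

The factor $k+2$ in the last proof reflects a real obstruction. To leave a set through small holes, a deformation of an $n$-dimensional disc may need a trajectory that visits more than $n$ of them. We prove this by the classical nerve argument behind Lebesgue's covering theorem.

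**Theorem 5.2** *In $X=\ell^2$ there exist $\mathcal F$, $B$, and $F=S$ satisfying $(\mathrm a_1)$ such that $S$ is thick and $(\mathrm b)$ fails.*

*Proof* Let $\{e_i\}$ be the standard basis of $\ell^2$. For $n\ge2$ put $R_n:=100^n$. Let $Q_n$ be the closed ball of $\operatorname{span}\{e_1,\dots,e_n\}$ with centre $10R_ne_1$ and radius $R_n$, and let $B_n$ be its relative boundary. Let $P_n$ be a maximal subset of $Q_n$ whose points have mutual distances at least $R_n/n$. It is finite. Define
$$B:=\bigcup_nB_n,\qquad F=S:=X\setminus N_1\Big(B\cup\bigcup_nP_n\Big),$$
$$\mathcal F:=\{\gamma(Q_n):n\ge2,\ \gamma\in C^0(Q_n,X),\ \gamma|_{B_n}=\mathrm{id}\}.$$
The family $\mathcal F$ is homotopy-stable with extended boundary $B$, and $d(B,S)\ge1$. Every $x\in Q_n$ is within $R_n/n<w(x)/n$ of a point of $P_n$, and $P_n\cap N_1(S)=\emptyset$. Hence $(\mathrm b)$ fails for $\delta=1$ and $V=X$.

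We claim that every $10^{-3}$-deformation $\eta$ of every $\gamma(Q_n)\in\mathcal F$ has a trajectory contained in $F$. This gives thickness. Applied to the constant deformation, it also shows that $F$ meets every member of $\mathcal F$.

Write $R:=R_n$ and consider the Lipschitz continuous map
$$\Pi:X\to\mathbb R^n,\qquad\Pi(x):=\big(R-\|x-11Re_1\|,\ x_2,\dots,x_n\big).$$
Let $\Sigma:=\Pi^{-1}(0)$. A point of $\Sigma$ has the form $(11R+s)e_1+z$, where $z\perp e_1,\dots,e_n$ and $s^2+\|z\|^2=R^2$. Its distance from $B_n$ is therefore exactly $R$.

The only zero of $\Pi$ in $Q_n$ is the centre, where the derivative of $\Pi|_{Q_n}$ is the identity. By the Brouwer degree and compactness, every $h_1\in C^0(Q_n,X)$ that fixes $B_n$ pointwise satisfies
$$0\in\operatorname{int}\,\Pi\big(h_1(Q_n)\cap N_{R/8}(\Sigma)\big).\tag{11}$$

Suppose the claim is false. Put $h:=\eta(1,\gamma(\cdot))$ and $D:=\{q\in Q_n:d(h(q),\Sigma)\le R/2\}$. For $q\in D$ we have $w(h(q))\le13R$, hence $w(\gamma(q))\le20R$. So the trajectory of $\gamma(q)$ has length at most $R/50$ and stays in $N_{3R/5}(\Sigma)$. This set has distance greater than $1$ from $B_n$ and from all $Q_m$, $m\ne n$. Since the trajectory is not contained in $F$, it meets $B(p,1)$ for some $p\in P_n$.

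Thus the relatively open sets
$$U_p:=\{q\in D:\text{the trajectory of }\gamma(q)\text{ meets }B(p,1)\},\qquad p\in P_n,$$
cover $D$. The balls $B(p,1)$ have mutual distances at least $R/(2n)$. A curve of length at most $R/50$ therefore meets at most $1+n/25\le n$ of them. So the cover has multiplicity at most $n$.

Let $\{\lambda_p\}$ be a subordinate partition of unity on $D$, and put $g:=\sum_p\lambda_p\,p$. Then $\|g-h\|\le R/50+1<R/8$ on $D$, and $g(D)$ lies in finitely many simplices of dimension at most $n-1$.

Choose a continuous $\theta:Q_n\to[0,1]$ equal to $1$ where $d(h(q),\Sigma)\le R/4$ and to $0$ where $d(h(q),\Sigma)\ge R/2$. Set $h_1:=h+\theta(g-h)$ on $D$ and $h_1:=h$ elsewhere. This map is continuous, fixes $B_n$ pointwise, and satisfies $h_1(Q_n)\cap N_{R/8}(\Sigma)\subseteq g(D)$. But $\Pi(g(D))$ has Lebesgue measure zero in $\mathbb R^n$, which contradicts (11). □

## 6 An application

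Let $X=X_1\oplus X_2$ be an orthogonal decomposition of an infinite dimensional Hilbert space, with $1\le\dim X_2<+\infty$. The spectral decomposition of $H_0^1(\Omega)$ used for the resonant problem in [13, Sect. 4] is of this kind. Let $Q$ be the closed unit ball of $X_2$, let $B$ be its relative boundary, and let
$$\mathcal F:=\{\gamma(Q):\gamma\in C^0(Q,X),\ \gamma|_B=\mathrm{id}\}.$$
Given a continuous nondecreasing $H:[0,+\infty)\to[0,+\infty)$ with $H(0)<1$, put
$$S_H:=\{x_1+x_2:x_i\in X_i,\ \|x_2\|\le H(\|x_1\|)\}.$$
Let $F$ be any closed set with $X_1\subseteq F\subseteq S_H$. By Brouwer's theorem, every $A\in\mathcal F$ meets $X_1$. The compact set $B$ is disjoint from $S_H$. Hence $(\mathrm a_1)$ holds with $S=S_H$, and Remark 5.1 gives $(\mathrm a_2)$.

**Theorem 6.1** *In this setting, the equivalent assertions of Theorem 4.2 hold if and only if*
$$\liminf_{t\to+\infty}\frac{H(t)}t>0.$$

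*Proof* By Theorem 5.1, it is enough to decide when $(\mathrm b)$ holds.

Suppose that $H(t)\ge at$ for $t\ge t_0$, where $0<a\le1\le t_0$. Given $\delta>0$, let $\kappa:=\min\{a/4,\ \delta/(1+2t_0)\}$. For $A\in\mathcal F$, pick $x\in A\cap X_1$. If $\|x\|\le2t_0$, then $B(x,\kappa w(x))\subseteq N_\delta(S_H)$. Otherwise $\kappa w(x)\le a\|x\|/2$, so each $y=y_1+y_2\in B(x,\kappa w(x))$ satisfies
$$\|y_1\|\ge\|x\|/2\ge t_0,\qquad\|y_2\|\le a\|x\|/2\le H(\|y_1\|).$$
Thus the ball lies in $S_H$, and $(\mathrm b)$ holds.

If the lower limit is zero, choose $t_n\to+\infty$ with $H(t_n+1)/t_n\to0$. Put $\tau:=1-H(0)$, fix a unit vector $e\in X_1$, and define
$$V:=\{x_1+x_2:\|x_2\|<H(\|x_1\|)+\tau\},$$
$$A_n:=\{te+(H(t)+\tau)\xi:0\le t\le t_n,\ \xi\in B\}\ \cup\ \{t_ne+(H(t_n)+\tau)\xi:\xi\in Q\}.$$
The set $V$ is open and contains $F$. Mapping an outer annulus of $Q$ onto the first part of $A_n$, and the remaining ball onto the second, shows that $A_n\in\mathcal F$. Only the second part meets $V$.

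Fix $\xi_0\in B$. Since $H$ is nondecreasing, the point $y_n:=t_ne+(H(t_n+1)+1)\xi_0$ lies outside $N_1(S_H)$. For all $x\in A_n\cap V$,
$$\frac{\|x-y_n\|}{w(x)}\le\frac{2H(t_n+1)+2}{t_n}\to0.$$
Hence $(\mathrm b)$ fails. □

*Example 6.1* Take $F=X_1$. For $H\equiv0$, Theorem 6.1 shows that the Cerami condition around $X_1$ does not guarantee a critical point on $X_1$, even for $C^\infty$ functions. Nor does the Cerami condition around the much larger set
$$\Big\{x_1+x_2:\|x_2\|\le\frac{\|x_1\|}{\log(3+\|x_1\|)}\Big\}.$$
On the other hand, let $a>0$ be arbitrarily small. Suppose that $f$ satisfies $(\mathrm H_f)$, that $\inf_{X_1}f=c(f)\in\mathbb R$, and that the Cerami condition holds at this level around the cone $\{\|x_2\|\le a\|x_1\|\}$. Then $f$ has a critical point on $X_1$.

## References

1. Ambrosetti, A., Rabinowitz, P.H.: Dual variational methods in critical point theory and applications. J. Funct. Anal. **14**, 349–381 (1973)
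2. Bartolo, P., Benci, V., Fortunato, D.: Abstract critical point theorems and applications to some nonlinear problems with "strong" resonance at infinity. Nonlinear Anal. **7**, 981–1012 (1983)
3. Cerami, G.: Un criterio di esistenza per i punti critici su varietà illimitate. Rend. Ist. Lombardo Sci. Lett. **112**, 332–336 (1978)
4. Chang, K.-C.: Variational methods for non-differentiable functionals and their applications to partial differential equations. J. Math. Anal. Appl. **80**, 102–129 (1981)
5. Clarke, F.H.: Optimization and Nonsmooth Analysis. SIAM, Philadelphia (1990)
6. Degiovanni, M., Marzocchi, M.: A critical point theory for nonsmooth functionals. Ann. Mat. Pura Appl. **167**, 73–100 (1994)
7. Dugundji, J.: An extension of Tietze's theorem. Pacific J. Math. **1**, 353–367 (1951)
8. Ekeland, I.: Convexity Methods in Hamiltonian Mechanics. Springer, Berlin (1990)
9. Ghoussoub, N.: A min-max principle with a relaxed boundary condition. Proc. Am. Math. Soc. **117**, 439–447 (1993)
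10. Ghoussoub, N., Preiss, D.: A general mountain pass principle for locating and classifying critical points. Ann. Inst. H. Poincaré Anal. Non Linéaire **6**, 321–330 (1989)
11. Livrea, R., Marano, S.A.: Existence and classification of critical points for non-differentiable functions. Adv. Differential Equations **9**, 961–978 (2004)
12. Livrea, R., Marano, S.A.: A min-max principle for non-differentiable functions with a weak compactness condition. Commun. Pure Appl. Anal. **8**, 1019–1029 (2009)
13. Livrea, R., Molica Bisci, G.: Some remarks on nonsmooth critical point theory. J. Glob. Optim. **37**, 245–261 (2007)
14. Motreanu, D., Panagiotopoulos, P.D.: Minimax Theorems and Qualitative Properties of the Solutions of Hemivariational Inequalities. Kluwer, Dordrecht (1999)
15. Ostrand, P.A.: Dimension of metric spaces and Hilbert's problem 13. Bull. Am. Math. Soc. **71**, 619–622 (1965)
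16. Rabier, P.J.: On the Ekeland–Ghoussoub–Preiss and Stuart criteria for locating Cerami sequences. Ric. Mat. **61**, 19–29 (2012)
17. Stuart, C.A.: Locating Cerami sequences in a mountain pass geometry. Commun. Appl. Anal. **15**, 569–588 (2011)
18. Szulkin, A.: Minimax principles for lower semicontinuous functions and applications to nonlinear boundary value problems. Ann. Inst. H. Poincaré Anal. Non Linéaire **3**, 77–109 (1986)
19. Toruńczyk, H.: Smooth partitions of unity on some non-separable Banach spaces. Studia Math. **46**, 43–51 (1973)
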